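# On Conditional Decidability of Time-Bounded Reachability in CTMDPs and Games with Bounded Real Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majumdar, Salamati and Soudjani showed that time-bounded reachability is decidable for continuous-time Markov decision processes (CTMDPs) with given rational rates, assuming Schanuel's conjecture. Under the same conjecture, we decide whether there *exist* real rates, a time bound and terminal rewards that, together with the resulting optimal values, satisfy a given semialgebraic constraint. The rates and the time bound range over a given bounded set, and the model may be a turn-based game. The proof uses an explicit, singly exponential bound on the number of policy switches. It avoids a theorem of Macintyre and Wilkie whose full proof is unpublished.

Unconditionally, we reduce the non-tangential bounded continuous Skolem problem in polynomial time to the reachability threshold problem itself. The reduction yields a CTMDP whose optimal probability is a rational number strictly between 0 and 1, which settles a question left open by those authors.

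## 1 Introduction

In a continuous-time Markov decision process (CTMDP), a controller selects the transition rates of a finite-state jump process and may revise its choice as time passes. In a turn-based game, some states belong to an opponent. The *time-bounded reachability problem* asks whether the optimal probability of reaching a target by a deadline exceeds a threshold.

For Markov chains this problem is decidable [3]. For CTMDPs and games, optimal policies switch finitely often [15, 17]. Majumdar, Salamati and Soudjani [14] used this to show that, for CTMDPs with rational data, Schanuel's conjecture makes both the threshold problem and the existence of a stationary optimal policy decidable. They also reduced the non-tangential bounded continuous Skolem problem [4, 6] to the stationarity problem, though not to the threshold problem.

They left two questions open. Their procedure for the threshold problem invokes a theorem of Macintyre and Wilkie on the restricted exponential and sine functions [12]. They point out that no complete proof of it has appeared, and ask for a direct argument. They also leave open whether a nontrivial optimal probability can be rational.

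A proof of Schanuel's conjecture was announced in December 2026 [16]. It is reported to be formally verified but not yet refereed [11]. We have not checked it, so we keep the conjecture as an explicit hypothesis wherever it is used. If that proof stands, all our results are unconditional.

In this paper, we extend the decidability theorem from a single CTMDP to bounded semialgebraic families of CTMDPs and games. One may ask, for example, whether some choice of rates meets a threshold exactly, or whether one parametric model is at least as good as another for all deadlines in a bounded range. The closest work on parameters, by van de Glind, Volk and Willemse [8], treats Markov automata by discretisation and gives answers up to a chosen precision.

The proof has three steps. First, we bound the number of switches uniformly over all real data with bounded rates and horizon. Qualitative uniform bounds are known for related piecewise analytic and piecewise affine systems [19, 20]; ours is explicit. Second, we certify that a decision stays optimal on an interval by finitely many signs at its endpoints. This gives an existential definition of the value. Third, we decide the resulting sentences directly from Schanuel's conjecture, using ideas from [5, 10, 13, 18].

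For the lower bound, we use the switches of an optimal policy to cancel every exponential term in its value. The following theorem collects our results.

**Theorem 1.**

1. *Assuming Schanuel's conjecture, parametric time-bounded reachability with bounded rates and horizon (Problem 3) is decidable for CTMDPs and turn-based games. Both problems decided in [14] are special cases.*
2. *In a CTMDP or turn-based game with $n$ states, $n+m$ state–action pairs and real exit rates at most $\lambda>0$, optimal play for a horizon $B>0$ needs at most $\lceil 16\cdot12^n\lambda B\rceil\,12^{n^2m}$ stationary pieces.*
3. *The non-tangential bounded continuous Skolem problem has a polynomial-time many-one reduction to the threshold problem for CTMDPs (Problem 1).*
4. *Every sufficiently small positive rational is the optimal probability of a state of an acyclic CTMDP with rational rates and time bound 1. Assuming Schanuel's conjecture, if a CTMDP has rational data and all its generator matrices are diagonalisable, then every optimal probability strictly between 0 and 1 is transcendental.*

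We obtain no complexity bound in part 1.

## 2 Continuous Time Markov Decision Processes and Games

**Definition 2.** An *arena* consists of a set $S$ of $n$ states, each marked $\max$ or $\min$, and a finite nonempty action set $\mathcal D_s$ for each state $s$. We put $m=\sum_s(|\mathcal D_s|-1)$.

A *game* is an arena with *rates* $q$. These give, for each $s\in S$ and $a\in\mathcal D_s$, a row vector $q_{s,a}\in\mathbb R^S$ with sum zero and with $q_{s,a}(s')\ge0$ for $s'\ne s$. The numbers $-q_{s,a}(s)$ are the *exit rates*. A *CTMDP* is a game in which every state is marked $\max$.

A *decision vector* $d\in\prod_s\mathcal D_s$ determines the *generator matrix* $Q^d$ with rows $q_{s,d(s)}$. A policy chooses its owner's actions as a measurable function of the current state and time. It is *stationary* if it ignores time. A game is *acyclic* if its transitions of positive rate form no cycle.

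For a vector $w\in\mathbb R^S$ of terminal rewards, consider the optimality equation
$$
W_s'(t)=\operatorname*{opt}_{a\in\mathcal D_s} q_{s,a}W(t),\qquad W(0)=w, \tag{1}
$$
where $\operatorname{opt}$ is the mark of $s$. The right-hand side is Lipschitz, so there is a unique solution, and it is $C^1$. We write $\operatorname{Val}(q,B,w)=W(B)$. A decision vector is *optimal at $t$* if it attains all the optima in (1).

**Theorem 3 ([15, 17]).** *Let $\mathbf{good}$ be an absorbing state and let $w$ be its indicator vector. Then $W_s(B)$ is the probability, under optimal play, of reaching $\mathbf{good}$ from $s$ within time $B$. Optimal play is obtained by using a decision vector that is optimal at $t$ whenever the remaining time is $t$.*

The first two problems below are those of [14]. In both, the input is a CTMDP with rational rates and a rational $B>0$, and $w$ is the indicator of $\mathbf{good}$.

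**Problem 1.** Given also rationals $r(s)\in[0,1]$, is $W_s(B)>r(s)$ for every $s\neq\mathbf{good}$?

**Problem 2.** Is some stationary policy optimal, that is, does $W(B)=e^{BQ^d}w$ hold for some $d$?

**Problem 3.** The input is an arena, a positive integer $H$, and a first-order formula $\Psi(q,B,w,v)$ of the real ordered field with rational coefficients. Are there real rates $q$ with exit rates at most $H$, a time bound $B\in[0,H]$ and a vector $w\in\mathbb R^S$ such that
$$\Psi\bigl(q,B,w,\operatorname{Val}(q,B,w)\bigr)\,?$$

The formula may fix the data, which gives Problem 1. It may also make the rates polynomial functions of shared parameters. Negating a specification asks whether it holds for all admissible parameters. Taking a disjoint union of arenas lets $\Psi$ compare several models. In particular, comparing a CTMDP with all its chains $Q^d$ expresses Problem 2, with or without parameters.

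## 3 Conditional Decidability of Problem 3

### 3.1 Schanuel's Conjecture and the Exponential Graph

**Conjecture (SC).** If $z_1,\dots,z_\ell\in\mathbb C$ are linearly independent over $\mathbb Q$, then
$$\operatorname{trdeg}\mathbb Q(z_1,\dots,z_\ell,e^{z_1},\dots,e^{z_\ell})\ge\ell .$$

We identify $\mathbb C$ with $\mathbb R^2$. All semialgebraic sets and maps are defined over $\mathbb Q$. Let
$$\Gamma=\{(z,y)\in\mathbb C^p\times\mathbb C^p: y_j=e^{z_j}\text{ for all }j\}.$$

**Theorem 4.** *Assume SC. Given $p$ and a semialgebraic set $X\subseteq\{(z,y):|z_j|\le1,\ y_j\ne0\text{ for all }j\}$, one can decide whether $X$ meets $\Gamma$.*

This is the existential case of the theorem announced by Macintyre and Wilkie [12]. We do not claim the statement as new, but we prove it in Section 5 so as not to depend on that announcement.

**Theorem 5 (Main Result).** *Assume SC. Then Problem 3 is decidable.*

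### 3.2 A Uniform Bound on Switch Points

Suppose all exit rates are at most $\lambda>0$, and put
$$\varepsilon=12^{-n},\qquad \delta=\varepsilon/(16\lambda).$$
In the proofs of this subsection and the next, we measure time in units of $8\delta$. In these units each row $q_{s,a}$ has $\ell_1$-norm at most $\varepsilon$, and an interval of length $\delta$ has length $1/8$.

We write $|\cdot|$ for the maximum norm. A *signed coordinate* of a vector function is one of its coordinates or the negative of one. We use three elementary facts.

**(F1)** For $A=Q^d$ we have $A^n=\sum_{k<n}c_kA^k$ with $\sum|c_k|\le(1+\varepsilon)^n-1\le1$. This follows from the Cayley–Hamilton theorem, since all eigenvalues have modulus at most $\varepsilon$.

**(F2)** Suppose $|Y(t)-Y(t_0)|\le|Y(t_0)|/2$ on an interval. Let $f$ be a signed coordinate of $Y$ with $f(t_0)=|Y(t_0)|$. Then $f\ge|Y(t_0)|/2$ and $|Y|\le3f$ on that interval.

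**(F3)** If $|Y'|\le2|Y|$ on an interval of length at most $1/8$, then (F2) applies. This follows from Grönwall's inequality and $e^{1/4}-1<1/2$.

**Lemma 6.** *Suppose $m\ge1$ and $W$ satisfies the differential equation in (1) on a compact interval $J$ of length at most $\delta$. Then $J$ is covered by at most $12^{n^2}$ compact subintervals, on each of which $(q_{s,a}-q_{s,b})W\ge0$ for some fixed state $s$ and distinct actions $a,b\in\mathcal D_s$.*

*Proof.* Fix any $d$ and put $A=Q^d$. Let $C$ be the matrix with the $m$ rows $q_{s,a}-q_{s,d(s)}$, $a\ne d(s)$. Equation (1) gives $W'=AW+u$ with $|u|\le|CW|$. Put $y_k=CA^kW$ and $Y_k=(y_0,\dots,y_k)$. Then
$$
|y_k'-y_{k+1}|=|CA^ku|\le2\varepsilon|y_0|. \tag{2}
$$
For $0\le k<n$ let $D_k=3\cdot12^{n-1-k}$, so that $2\varepsilon D_k\le1/2$. Call a compact interval *$k$-dominated* if some signed coordinate $f$ of $Y_k$ satisfies $|Y_k|\le D_kf$ throughout it.

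By (F1), $|y_n|\le|Y_{n-1}|$. Hence (2) gives $|Y_{n-1}'|\le2|Y_{n-1}|$, and $J$ is $(n-1)$-dominated by (F3).

We claim that for $k\ge1$, a $k$-dominated interval is covered by at most $12^n$ subintervals that are $(k-1)$-dominated. This is immediate if $f$ is a signed coordinate of $Y_{k-1}$. Otherwise $f$ is a signed coordinate of $y_k$. Let $\sigma$ be the corresponding signed coordinate of $y_{k-1}$. By (2),
$$
\sigma'\ge f-2\varepsilon D_kf\ge f/2,\qquad |Y_{k-1}'|\le2|Y_k|\le L\sigma',\qquad\text{where }L=4D_k .
$$
Thus $\sigma$ is nondecreasing and
$$
|Y_{k-1}(t)-Y_{k-1}(t')|\le L|\sigma(t)-\sigma(t')|. \tag{3}
$$
Let $\rho$ be the minimum of $|Y_{k-1}|$ on the interval. Where the minimum is attained, $|\sigma|\le\rho$. So wherever $|\sigma|\ge\rho$, (3) gives
$$|Y_{k-1}|\le\rho+L(|\sigma|+\rho)\le3L|\sigma|=D_{k-1}|\sigma|.$$
The two intervals $\{\sigma\ge\rho\}$ and $\{\sigma\le-\rho\}$ are therefore $(k-1)$-dominated.

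If $\rho>0$, cut $[-\rho,\rho]$ into $4L$ equal parts. The preimage of each part under $\sigma$ is an interval on which $Y_{k-1}$ varies by at most $\rho/2$. It is $(k-1)$-dominated by (F2). We have used at most $16D_k+2\le12^n$ intervals, which proves the claim.

Applying the claim $n-1$ times covers $J$ by at most $12^{n^2}$ intervals that are $0$-dominated. On each of them, a signed coordinate of $CW$ is nonnegative. ∎

**Theorem 7.** *For any real rates with exit rates at most $\lambda$, and any $w$, every compact interval of length at most $\delta$ can be divided into at most $12^{n^2m}$ intervals, on each of which one decision vector is optimal throughout.*

*Proof.* We use induction on $m$; the case $m=0$ is trivial. On each interval from Lemma 6, delete $b$ if $s$ is marked $\max$, and delete $a$ otherwise. On that interval $W$ satisfies the optimality equation of the smaller game, so the induction hypothesis applies. Finally, shrink the resulting cover to a subdivision. ∎

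Cutting $[0,B]$ into $\lceil B/\delta\rceil$ intervals proves Theorem 1(2).

### 3.3 Optimality Is Certified at Endpoints

From now on take $\lambda=H$. The *comparison rows* of $d$ are the $m$ rows $\pm(q_{s,d(s)}-q_{s,a})$, $a\neq d(s)$, with sign $+$ at $\max$ states and $-$ at $\min$ states. Thus $d$ is optimal at $t$ exactly when $cW(t)\ge0$ for all its comparison rows $c$.

**Definition 8.** There is a *certified step* of duration $\tau\in[0,\delta]$ from $u$ to $u'$ if, for some $d$, we have $u'=e^{\tau Q^d}u$ and every comparison row $c$ of $d$ satisfies
$$
cu\ge0,\qquad cu'\ge0,\qquad \bigl(c(Q^d)^ju\bigr)\bigl(c(Q^d)^ju'\bigr)\ge0\quad(1\le j<n). \tag{4}
$$

**Lemma 9.** *Let $N=\lceil H/\delta\rceil\,12^{n^2m}(mn^2+1)$. For exit rates at most $H$ and $B\in[0,H]$, we have $v=\operatorname{Val}(q,B,w)$ if and only if a chain of $N$ certified steps of total duration $B$ leads from $w$ to $v$.*

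*Proof.* The conditions (4) do not depend on the unit of time. Consider any function $g(t)=ce^{tQ^d}u$ on $[0,\tau]$ with $\tau\le\delta$. Apply (F1)–(F3) to $(g,g',\dots,g^{(n-1)})$. Either $g$ vanishes identically, or some $g^{(k)}$ with $k<n$ has no zero. In the second case $g$ has at most $n-1$ zeros, by Rolle's theorem.

Suppose (4) holds for $c$. We show that $g\ge0$. This is clear if $g\equiv0$ or $k=0$. If $k\ge1$, then $g^{(k-1)}$ is monotone. Whenever $g^{(j)}$ is monotone with $j\ge1$, condition (4) prevents it from changing sign, so $g^{(j-1)}$ is monotone. Hence $g$ is monotone, and its endpoint values are nonnegative. It follows that along a certified step, $e^{tQ^d}u$ satisfies the optimality equation. By uniqueness, every chain ends at $\operatorname{Val}(q,B,w)$.

Conversely, divide $[0,B]$ using Theorem 7. On a piece with optimal vector $d$, each function $c(Q^d)^jW$ has the form considered above. For all comparison rows $c$ and all $1\le j<n$, cut the piece at the zeros of those functions that are not identically zero. This needs at most $mn^2$ cuts, and the resulting pieces satisfy (4). Pad the chain with steps of duration zero. ∎

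### 3.4 Conditional Decidability

*Proof of Theorem 5.* By Lemma 9, Problem 3 asks for data satisfying $\Psi$ together with a chain of $N$ certified steps. Only the equations $u'=e^{\tau Q^d}u$ fail to be semialgebraic.

By the Jordan decomposition, such an equation holds if and only if there are complex matrices $P,R$ and vectors $z,y\in\mathbb C^n$ with
$$
\det P\ne0,\qquad R^n=0,\qquad R\operatorname{diag}(z)=\operatorname{diag}(z)R,\qquad y_j=e^{z_j},
$$
$$
\tau Q^d=P(\operatorname{diag}(z)+R)P^{-1},\qquad
u'=P\operatorname{diag}(y)\sum_{j<n}\frac{R^j}{j!}\,P^{-1}u .
$$
The $z_j$ are the eigenvalues of $\tau Q^d$, so $|z_j|\le2H\delta\le1$.

Introduce these variables for each step, and express the choice of $d$ by a finite disjunction. Replace the equations $y_j=e^{z_j}$ by the conditions $|z_j|\le1$ and $y_j\ne0$. Eliminate all variables except the $z$'s and $y$'s by Tarski's algorithm. The resulting set $X$ meets $\Gamma$, with $p=nN$, exactly when the instance is positive. Theorem 4 decides this. ∎

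**Remark.** The construction defines the graph of $\operatorname{Val}$, on each bounded range of rates and horizons, in the real field with restricted exponential, sine and cosine. If one also accepts the full Macintyre–Wilkie theorem, as [14] does, then arbitrary first-order sentences about these restricted value functions are decidable under SC.

For a single CTMDP, numerical approximation decides Problem 1 unless a value equals its threshold. The next result excludes nontrivial equality for a large class.

**Proposition 10.** *Assume SC. Consider a CTMDP with rational rates in which every $Q^d$ is diagonalisable over $\mathbb C$. If $\mathbf{good}$ is reachable from $s\ne\mathbf{good}$, then the optimal probability $W_s(B)$ is transcendental for every rational $B>0$.*

*Proof.* We first show that $W_s$ is strictly increasing. The continuous function $Y=W'$ has $Y(0)\ge0$ and satisfies $Y'=Q^dY$ on each stationary piece. Hence $Y\ge0$ and $Y_s'\ge-\lambda Y_s$, where $\lambda$ bounds the exit rates. Since $W_s(0)=0$ and $W_s(t)>0$ for $t>0$, the function $Y_s$ is positive at arbitrarily small times. It is therefore positive at all positive times.

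Suppose $W_s(B)$ is algebraic. Divide $[0,B]$ into stationary pieces $[t_{i-1},t_i]$, $1\le i\le k$, extending each in turn as far to the right as possible. Let $\tau_i$ be the duration of piece $i$ and $d_i$ its decision vector.

Let $F$ be a number field, of degree $D$, containing all eigenvalues of all $Q^d$. Put $V_i=F\tau_1+\dots+F\tau_i$, and let $K_i$ be the algebraic closure of $\mathbb Q(e^x:x\in V_i)$. By diagonalisability, $W(t_i)$ has entries in $K_i$.

Each $\tau_i$ is a zero of a nonzero function $\sum_{\mu\in F}c_\mu e^{\mu t}$ with coefficients in $K_{i-1}$. For $i<k$, take $ce^{tQ^{d_i}}W(t_{i-1})$ for a comparison row $c$ that makes this function negative just after $\tau_i$. For $i=k$, take $W_s(t_{k-1}+t)-W_s(B)$.

It follows that for a $\mathbb Q$-basis $b_1,\dots,b_D$ of $F$, the numbers $e^{b_j\tau_i}$ are algebraically dependent over $K_{i-1}$. Thus $\operatorname{trdeg}(K_i/K_{i-1})\le D-1$. Also $K_i=K_{i-1}$ when $V_i=V_{i-1}$. With $h=\dim_FV_k$, we get $\operatorname{trdeg}K_k\le(D-1)h$.

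Since $V_k$ contains the nonzero rational $B$, we have $\operatorname{trdeg}\mathbb Q(V_k)\le h-1$. The sum of these bounds is less than $Dh=\dim_{\mathbb Q}V_k$, contradicting SC. ∎

## 4 Lower Bound: The Skolem Problem and Rational Values

Nothing in this section uses SC.

**Problem 4 (Non-tangential bounded continuous Skolem problem).** Given a rational square matrix $A$, a rational vector $X_0$ and a rational $B>0$, does the first coordinate $z(t)$ of $e^{At}X_0$ change sign in $(0,B)$?

**Theorem 11.** *Problem 4 has a polynomial-time many-one reduction to Problem 1. Moreover, for every sufficiently small rational $\gamma>0$, there is an acyclic CTMDP with rational rates and a state $s$ such that $W_s(1)=\gamma$.*

We first build a state whose failure probability falls below $e^{-1}$ exactly when $z$ changes sign. The main task is then to cancel the term $e^{-1}$, because thresholds must be rational. Write $U_s=1-W_s$ for the failure probability, and $u^+=\max(u,0)$.

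A *monotone system* is a finite system $x_i'=\max_a\ell_{i,a}(x)$ with rational initial values. The $\ell_{i,a}$ are finitely many rational linear forms, and in $\ell_{i,a}$ every $x_j$ with $j\ne i$ has a nonnegative coefficient. The system has *gain at most $L$* if $\ell_{i,a}(\mathbf 1)\le L$ for all $i,a$.

**Lemma 12.** *Let a monotone system have gain at most $L\in\mathbb Q$. Let $M$ be a positive rational exceeding all the numbers $x_i(0)$ and $(L+1)x_i(0)-\ell_{i,a}(x(0))$. One can construct in polynomial time a CTMDP, with $\mathbf{good}$ reachable from every state, such that*
$$
U_i(1)=e^{-1}-e^{-(L+1)}x_i(1)/M\qquad\text{whenever }x_i(0)=0 .
$$
*The CTMDP is acyclic if each $\ell_{i,a}$ involves only $x_1,\dots,x_i$.*

*Proof.* Put $Z_0=Me^{-t}$ and $Z_i=Me^{-t}-e^{-(L+1)t}x_i$. All initial values are positive, and differentiation gives
$$
Z_i'=\min_a\bigl[\ell_{i,a}(Z_1,Z_2,\dots)-(L+1)Z_i+(L-\ell_{i,a}(\mathbf 1))Z_0\bigr].
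$$
Write the bracket as $\sum_{j\ge0}b_{i,a,j}Z_j$. Its coefficients with $j\ne i$ are nonnegative. Its value at time zero is $-M+(L+1)x_i(0)-\ell_{i,a}(x(0))$, which is negative.

Take the states $0,1,2,\dots$ and $\mathbf{good}$. State $0$ moves to $\mathbf{good}$ at rate 1. For $i\ge1$, set $q_{i,a}(j)=b_{i,a,j}Z_j(0)/Z_i(0)$. These entries have a negative sum, so a positive rate to $\mathbf{good}$ completes the row. The functions $W_i=1-Z_i/Z_i(0)$ and $W_{\mathbf{good}}=1$ then solve (1). ∎

**Lemma 13.** *Given states $s_1,\dots,s_k\neq\mathbf{good}$ of a CTMDP and a rational probability vector $(p_i)$, one can add a state $s$, with no incoming transitions, such that $W_s=\sum_ip_iW_{s_i}$.*

*Proof.* Let the rational $\lambda$ exceed all exit rates, and let $\mathbf e_j$ denote the unit row of state $j$. The actions of $s$ are the tuples $(a_i)\in\prod_i\mathcal D_{s_i}$, with rows
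$$\sum_ip_i(q_{s_i,a_i}+\lambda\mathbf e_{s_i})-\lambda\mathbf e_s .$$
Then $W_s'=\sum_ip_i(W_{s_i}'+\lambda W_{s_i})-\lambda W_s$ and $W_s(0)=0$. The stated mixture is the unique solution. ∎

A *signal* is a function on $[0,1]$ that is a nonnegative rational combination of the coordinates of a monotone system of gain at most 1, in which each $\ell_{i,a}$ involves only $x_1,\dots,x_i$. Signals have the following closure properties.

**(S1)** Nonnegative rational combinations of signals are signals. To see this, take the disjoint union of the systems.

**(S2)** Let $u$ be a signal, and let $\mu\ge0$ and $y(0)$ be rational. The solutions of $y'=-\mu y+u$ and of $y'=-\mu y+u^+$ are signals. Indeed, append the coordinate $\kappa y$, where the rational $\kappa>0$ is so small that the coefficients of $\kappa u$ have sum at most 1.

Starting from $\pm e^{-\mu t}$, we see that every rational linear combination of the functions $t^je^{-\mu t}$ is a signal.

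**(S3)** Let $0<a<\tau<1$. If a signal $v$ is nonpositive on $[a,\tau]$ and nonnegative on $[\tau,1]$, then some signal $u$ satisfies $u^+=v\mathbf 1_{[\tau,1]}$. To see this, choose a rational $b\in(a,\tau)$. The function
$$-((b-t)^+)^2=2\int_0^t(s-b)^+\,ds-(t-b)^2$$
is a signal. Adding a large multiple of it to $v$ gives $u$.

**Lemma 14.** *There is a signal $u$ with $u^+(t)=e^2(t-\tfrac12)^+$.*

*Proof.* Put $C=e^{-2}$, $E=e^2$, $R=\mathbb Q[C]$ and $a=1/8$.

We first show, by induction on the degree $j$, that every polynomial in $R[t]$ agrees with a signal on $[a,1]$. Write its leading coefficient as $P(C)/j!$, where $P$ is a rational polynomial. The function $G(t)=(8t)^2P(e^{-16t})$ satisfies $G(0)=G'(0)=0$ and $G(a)=P(C)$. Choose a rational $b$ such that $h=G''+b$ is positive on $[0,1]$.

By (S2), integrating $(h(t)(a-t))^+$ from zero $j+1$ times gives a signal. On $[a,1]$ this signal equals
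$$
\int_0^a\frac{(t-s)^j}{j!}\,h(s)(a-s)\,ds .
$$
This is a polynomial in $R[t]$ whose coefficient of $t^j$ is $(P(C)+ba^2/2)/j!$. Add the signal $-ba^2t^j/(2\,j!)$, and correct the lower coefficients by the induction hypothesis.

Now put $k=1/25$ and $\tau=kE$, so that $a<\tau<1/2$. For $i\ge1$, the polynomial $C^i(t-\tau)$ lies in $R[t]$. By (S3) and repeated integration, $C^i((t-\tau)^+)^j$ is a signal for every $j\ge2$. Modulo the additive group $R[t]$,
$$
\begin{aligned}
k^{-3}C^2(t-\tau)^3&\equiv-E,\\
k^{-3}C^2(t-\tau)^4&\equiv-4Et+kE^2,\\
k^{-4}C^3(t-\tau)^5&\equiv5Et-kE^2 .
\end{aligned}
$$
Half of the first line plus the other two is congruent to $E(t-\frac12)$. The discrepancy lies in $R[t]$, so it can be removed by adding a signal. Hence some signal equals $E(t-\frac12)$ on $[\tau,1]$. A last application of (S3), with the sign change at $1/2$, gives $u$. ∎

*Proof of Theorem 11.* Take $u$ from Lemma 14 and a rational $\gamma\in(0,1)$. As in (S2), append a coordinate with $x'=-2\gamma x+\kappa u^+$ and $x(0)=0$. Integration gives
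$$x(1)=\kappa e^2\,\frac{e^{-\gamma}-1+\gamma}{4\gamma^2}.$$
Apply Lemma 12 with $L=1$. Both $\kappa$ and $M$ can be chosen independently of $\gamma$, the latter because $x(0)=0$. Put $K=\kappa/(4M\gamma^2)$. For all sufficiently small $\gamma$ we have $K>2/\gamma$.

Suppose we are also given a *test state* with failure probability $e^{-1}-\eta$ at time 1. Consider the following four states, in CTMDPs that share only $\mathbf{good}$.

| State | Failure probability at time 1 | Weight |
|---|---|---|
| the state just constructed | $e^{-1}-K(e^{-\gamma}-1+\gamma)$ | $1$ |
| two successive delays, of rates $1$ and $\gamma$ | $(e^{-\gamma}-\gamma e^{-1})/(1-\gamma)$ | $2(1-\gamma)/\gamma$ |
| one delay of rate $\gamma$ | $e^{-\gamma}$ | $K-2/\gamma$ |
| the test state | $e^{-1}-\eta$ | $1$ |

The weights sum to $K$, and the weighted failure probabilities sum to $K(1-\gamma)-\eta$. Lemma 13 therefore gives a state $s$ with
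$$
W_s(1)=\gamma+\eta/K. \tag{5}
$$
Taking one delay of rate 1 as the test state gives $\eta=0$ and an acyclic CTMDP. This proves the second assertion.

For the reduction, fix one such $\gamma$, so that the first three components are constant. Given an instance of Problem 4, replace $A$ by $BA$ to make the time bound 1. If $z\not\equiv0$, its first nonzero Taylor coefficient at zero has order less than the dimension of $A$. Make that coefficient negative by negating $X_0$ if necessary. Since $z$ is analytic, the instance is now positive exactly when $\int_0^1z^+>0$.

We double the coordinates, as in [1, 14]. Write $A=A^+-A^-$ with nonnegative matrices $A^\pm$. The vector $x=(e^{At}X_0,-e^{At}X_0)$ solves the monotone system
$$x'=\begin{pmatrix}A^+&A^-\\A^-&A^+\end{pmatrix}x .$$
Append a coordinate with derivative $\max(x_1,0)$ and initial value zero. Lemma 12 produces, in polynomial time, a test state for which $\eta$ is a positive multiple of $\int_0^1z^+$.

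Set $r(s)=\gamma$ and give every other state threshold zero. Every state can reach $\mathbf{good}$, so the zero thresholds are exceeded. By (5), the resulting instance of Problem 1 is positive exactly when the Skolem instance is. ∎

Theorem 11 and Proposition 10 give parts 3 and 4 of Theorem 1.

## 5 Appendix: A Direct Algorithm for Theorem 4

We first reduce to sets that meet $\Gamma$ only in isolated points, by a critical-point argument in the style of Khovanskii [10]. We then give one search that confirms emptiness and another that confirms an intersection. Combining valuations with Ax's theorem, as the first search does, is close in spirit to the work of Berarducci and Gallinaro on the real exponential [5]. The second search adapts the use of SC by Macintyre and Wilkie [13] and Richardson [18].

We use Tarski's algorithm, and $C^1$ cell decomposition and dimension theory for semialgebraic sets [7]. In particular, a point of a semialgebraic set $Y$, over any real closed field, has transcendence degree at most $\dim Y$ over $\mathbb Q$. We also use two classical results.

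**Ax's theorem [2].** Let $F$ be a field of characteristic zero with a derivation $\partial$ and constant field $C$. Let $h\ge1$, and let $x_1,\dots,x_h\in F$ be $\mathbb Q$-linearly independent modulo $C$. If $y_j\ne0$ and $\partial y_j=y_j\partial x_j$ for all $j$, then $\operatorname{trdeg}_CC(x,y)\ge h+1$.

**Kaplansky's embedding theorem [9]**, in the case we need. A countable field with a valuation of rank one and residue characteristic zero embeds, as a valued field, into the Hahn field $\mathbb C((t^{\mathbb R}))$. The embedding can be chosen to send a given trivially valued subfield into $\mathbb C$.

### 5.1 Reduction to Rigid Patches

A *patch* is a semialgebraic $C^1$ map $\varphi=(z,y):\mathbb R^k\to X$ for which the real-linear map
$$\theta_u=(dy_j/y_j-dz_j)_{j\le p}:\mathbb R^k\to\mathbb C^p$$
has rank independent of $u$. The patch is *rigid* if this rank is $k$.

**Lemma 15.** *One can compute finitely many rigid patches such that $X$ meets $\Gamma$ if and only if the image of one of them does.*

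*Proof.* We use induction on $k=\dim X$. By cell decomposition, $X$ is the union of a set of smaller dimension and finitely many images of patches with domain $\mathbb R^k$. These properties are first-order, so such a decomposition can be found by enumeration.

Consider a patch of rank $\rho<k$. The set $Z=\varphi^{-1}(\Gamma)$ is a fibre of the map $(y_je^{-z_j})_j$, whose differential has kernel $\ker\theta_u$. By the constant rank theorem, $Z$ is a closed submanifold of $\mathbb R^k$ with tangent spaces $\ker\theta_u$. If $Z$ is nonempty, a point of $Z$ nearest to a given $c\in\mathbb R^k$ lies in
$$S_c=\{u:u-c\perp\ker\theta_u\}.$$
The set of pairs $(u,c)$ with $u\in S_c$ has dimension $k+\rho<2k$. Hence we can find a rational $c$ with $\dim S_c<k$. Replace the image of the patch by $\varphi(S_c)$, and apply the induction hypothesis. ∎

From now on, $X$ is the image of one rigid patch $\varphi$. For a point $(z,y)$, write $\zeta=(z,\bar z)$ and $\omega=(y,\bar y)$. For $\Lambda\subseteq\mathbb Z^{2p}$, put
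$$
V_\Lambda=\{v\in\mathbb C^p:\alpha\cdot(v,\bar v)=0\text{ for all }\alpha\in\Lambda\},
$$
$$
Y_\Lambda=\{u\in\mathbb R^k:\alpha\cdot\zeta=0\text{ and }\omega^\alpha=1\text{ at }\varphi(u),\text{ for all }\alpha\in\Lambda\}.
$$
The set $Y_\Lambda$ is semialgebraic, because subgroups of $\mathbb Z^{2p}$ are finitely generated.

**Lemma 16.** *Let $(z,y)$ be a point of $X$ over a real closed extension of $\mathbb R$. Let $\ell$ be the dimension of the $\mathbb Q$-span of the entries of $\zeta$, and let $\Lambda=\{\alpha\in\mathbb Z^{2p}:\alpha\cdot\zeta=0\}$. Then $\dim_{\mathbb R}V_\Lambda=\ell$ and $\dim Y_\Lambda\le\ell$. If $\omega^\alpha=1$ for all $\alpha\in\Lambda$, then $\operatorname{trdeg}\mathbb Q(\zeta,\omega)\le\ell$.*

*Proof.* The forms defining $V_\Lambda$ span a complex space of dimension $2p-\ell$. This space is closed under conjugation, since $\Lambda$ is invariant under exchanging the two halves of a vector. So the common real kernel has dimension $\ell$.

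Differentiating the equations of $Y_\Lambda$ shows that $\theta_u$ maps the tangent space of any of its $C^1$ cells into $V_\Lambda$. Since $\theta_u$ is injective, $\dim Y_\Lambda\le\ell$. Under the last hypothesis, the given point lies in the extension of $\varphi(Y_\Lambda)$, which bounds its transcendence degree. ∎

### 5.2 Confirming Emptiness

Let $T_j(x)=\sum_{i\le j}x^i/i!$. Let $X_N$ be the semialgebraic subset of $X$ on which
$$
|\omega^\alpha-T_j(\alpha\cdot\zeta)|\le\frac{3^{\|\alpha\|_1}}{(j+1)!}\,|\alpha\cdot\zeta|^{j+1} \tag{6}
$$
for all $\alpha\in\mathbb Z^{2p}$ with $\|\alpha\|_1\le N$ and all $0\le j\le N$. Taylor's estimate gives $X\cap\Gamma\subseteq X_N$.

**Lemma 17.** *Assume SC. If $X\cap\Gamma$ is empty, then some $X_N$ is empty.*

*Proof.* Suppose every $X_N$ is nonempty. These sets decrease, so over a nonprincipal ultrapower of $\mathbb R$ there is a point $(z,y)$ in all of them. Write $\operatorname{st}$ for the standard part.

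Let $K=\mathbb Q(\sqrt{-1},\zeta,\omega)$, and let $\mathcal O$ be the valuation ring of its finite elements. By (6), we have $\operatorname{st}\omega=e^{\operatorname{st}\zeta}$ coordinatewise, and
$$
\omega^\alpha-T_j(\alpha\cdot\zeta)\in(\alpha\cdot\zeta)^{j+1}\mathcal O\qquad\text{for all }\alpha,j. \tag{7}
$$
In particular, $\alpha\cdot\zeta=0$ implies $\omega^\alpha=1$. Lemma 16 gives $\operatorname{trdeg}K\le\ell$.

Since $K$ has finite transcendence degree, the valuation has finite rank $r$. The standard part therefore factors through residue fields
$$K=K_0\to K_1\to\dots\to K_r\subseteq\mathbb C,$$
where each arrow is a place of rank one. Let $\zeta^{(i)},\omega^{(i)}$ be the images of $\zeta,\omega$ in $K_i$. Let $\ell_i$ be the dimension of the $\mathbb Q$-span of the entries of $\zeta^{(i)}$. We claim that for $i<r$,
$$
\operatorname{trdeg}K_i\ge\operatorname{trdeg}K_{i+1}+h+1,\qquad\text{where }h=\ell_i-\ell_{i+1}. \tag{8}
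$$

Lift a transcendence basis of $K_{i+1}$ to $K_i$. The lifts generate a trivially valued subfield $F$. Embed $K_i$ into $\mathbb C((t^{\mathbb R}))$ with $F$ mapped into $\mathbb C$. If $h=0$, any element of nonzero valuation is transcendental over $F$, which gives (8).

If $h\ge1$, choose integer vectors $\alpha_1,\dots,\alpha_h$ such that the elements $x_\nu=\alpha_\nu\cdot\zeta^{(i)}$ are $\mathbb Q$-linearly independent and map to zero in $K_{i+1}$. They have positive valuation, so they are also independent modulo $\mathbb C$.

The relations (7) pass to $K_i$, where the image of $\mathcal O$ has nonnegative valuation. Since the value group is archimedean, $T_j(x_\nu)$ converges to $(\omega^{(i)})^{\alpha_\nu}$ as $j\to\infty$. So this element of $K_i$ is the formal exponential of $x_\nu$. Ax's theorem for the derivation $t\,d/dt$, whose constant field is $\mathbb C$, gives $\operatorname{trdeg}_FK_i\ge h+1$. This proves (8).

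SC gives $\operatorname{trdeg}K_r\ge\ell_r$. Summing (8) then yields $\operatorname{trdeg}K\ge\ell+r$, so $r=0$. Thus no nonzero element of $K$ is infinitesimal. Every rational polynomial in the real coordinates consequently has the same sign at $(z,y)$ as at its standard part. That standard part lies in $X\cap\Gamma$. ∎

### 5.3 Confirming an Intersection

A *witness* consists of an integer $\ell\ge0$, a finite set $\Lambda\subseteq\mathbb Z^{2p}$, a continuous semialgebraic map $\psi:[-1,1]^\ell\to X$ and a rational linear map $A:\mathbb R^{2p}\to\mathbb R^\ell$, with these properties.

1. The map $A$ is injective on $V_\Lambda$. On the image of $\psi$, we have $\alpha\cdot\zeta=0$ and $\omega^\alpha=1$ for all $\alpha\in\Lambda$.
2. On that image, $|y_je^{-z_j}-1|<1$ for all $j$. The vector of principal logarithms $g=(\log(y_je^{-z_j}))_j$ satisfies $|\alpha\cdot(g,\bar g)|<1$ there for all $\alpha\in\Lambda$.
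3. For each $i\le\ell$, the $i$th coordinate of $A\circ g\circ\psi$ is negative on the face $u_i=-1$ and positive on the face $u_i=1$.

Property 1 is decidable. Properties 2 and 3 are strict inequalities between computable continuous functions on compact semialgebraic sets, so they can be confirmed by approximation when they hold. Witnesses can therefore be enumerated.

**Lemma 18.** *If a witness exists, then $X$ meets $\Gamma$. Assuming SC, the converse holds.*

*Proof.* Property 1 gives $\exp(\alpha\cdot(g,\bar g))=1$ for $\alpha\in\Lambda$. Property 2 then forces $g\circ\psi$ to take values in $V_\Lambda$. By property 3 and the Poincaré–Miranda theorem, $A\circ g\circ\psi$ has a zero. At that zero $g=0$, which gives a point of $X\cap\Gamma$.

Conversely, let $\varphi(u)\in\Gamma$. Take $\ell$ as in Lemma 16, and let $\Lambda$ be a basis of the lattice defined there. By SC, the point $\varphi(u)$ has transcendence degree at least $\ell$, and hence so does $u$. By Lemma 16, the cell containing $u$ in a $C^1$ cell decomposition of $Y_\Lambda$ has dimension exactly $\ell$. Parametrise this cell by a semialgebraic $C^1$ diffeomorphism $\chi$ with domain $\mathbb R^\ell$.

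Near $\chi^{-1}(u)$, the map $g\circ\varphi\circ\chi$ takes values in $V_\Lambda$, and it vanishes at that point. Its differential there is $\theta_u\circ d\chi$. This is injective, so it is an isomorphism onto $V_\Lambda$. Choose a rational $A$ whose composite with this differential is close to the identity.

On a sufficiently small cube with rational vertices, nearly centred at $\chi^{-1}(u)$, all three properties hold. Rescaling that cube to $[-1,1]^\ell$ gives $\psi$. When $\ell=0$, the cube is a point and property 3 is vacuous. ∎

*Proof of Theorem 4.* Compute the rigid patches of Lemma 15. For each, search in parallel for an empty $X_N$ and for a witness. Either outcome gives the correct answer for that patch, without any conjecture. Under SC, Lemmas 17 and 18 show that one of the two searches terminates. ∎

## References

1. S. Akshay, T. Antonopoulos, J. Ouaknine, J. Worrell. Reachability problems for Markov chains. *Inform. Process. Lett.* 115, 2015.
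2. J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
3. A. Aziz, K. Sanwal, V. Singhal, R. Brayton. Model-checking continuous-time Markov chains. *ACM Trans. Comput. Log.* 1, 2000.
4. P. Bell, J.-C. Delvenne, R. Jungers, V. Blondel. The continuous Skolem–Pisot problem. *Theoret. Comput. Sci.* 411, 2010.
5. A. Berarducci, F. Gallinaro. On the elementary theory of the real exponential field. arXiv:2603.08365, 2026.
6. V. Chonev, J. Ouaknine, J. Worrell. On the Skolem problem for continuous linear dynamical systems. *ICALP*, 2016.
7. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
8. K. van de Glind, M. Volk, T. Willemse. Verification of parametric Markov automata under time-bounded reachability. arXiv:2606.21444, 2026.
9. I. Kaplansky. Maximal fields with valuations. *Duke Math. J.* 9, 1942.
10. A. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.
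11. W. M. Lawton. Joint distribution of leftmost digits in positional notation and Schanuel's conjecture. arXiv:2603.03110, Remark 1.
12. A. Macintyre. Turing meets Schanuel. *Ann. Pure Appl. Logic* 167, 2016.
13. A. Macintyre, A. J. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, A K Peters, 1996.
14. R. Majumdar, M. Salamati, S. Soudjani. On decidability of time-bounded reachability in CTMDPs. *ICALP*, 2020. arXiv:2006.05498.
15. B. L. Miller. Finite state continuous time Markov decision processes with a finite planning horizon. *SIAM J. Control* 6, 1968.
16. OpenAI. Schanuel's conjecture. OpenAI Math Release preprint, December 11, 2026.
17. M. N. Rabe, S. Schewe. Finite optimal control for time-bounded reachability in CTMDPs and continuous-time Markov games. *Acta Inform.* 48, 2011.
18. D. Richardson. How to recognize zero. *J. Symbolic Comput.* 24, 1997.
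19. J. Shen. Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems. *SIAM J. Optim.* 24, 2014.
20. H. J. Sussmann. Bounds on the number of switchings for trajectories of piecewise analytic vector fields. *J. Differential Equations* 43, 1982.
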